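# A Shorter Analysis of Goldberg's Max-Flow Algorithm

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Goldberg showed that a maximum flow in an $n$-vertex network can be found by local pushes, in two stages of at most $2n^2$ pulses each. With unit-cost arithmetic this gives $O(n^3)$ sequential time and $O(n^2\log n)$ parallel time, using constant storage per vertex and edge. We give a shorter proof of these bounds and of his bounds for distributed computation on a connected network.

The proof uses a trimmed form of the algorithm, which runs one procedure twice and never returns excess to the source. Correctness comes from a single cut, and the number of pulses from a quantity that only increases. No residual paths, augmenting path theorem, or count of saturating pushes is needed. With a short supplement, the argument also covers the original algorithm.

**Keywords:** maximum flow, push-relabel method, distributed algorithm, parallel algorithm.

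## 1. Historical Background

Ford and Fulkerson [FF 1956] computed maximum flows by augmenting paths, and Dinic [Din 1970] grouped the shortest paths into layered networks. On that basis Karzanov [Karz 1974] and Malhotra, Kumar, and Maheshwari [MKM 1978] reached $O(n^3)$ time, and Shiloach and Vishkin [SV 1982] reached $O(n^2\log n)$ parallel time. Goldberg [Gol 1985] obtained both bounds with vertex labels in place of layered networks, and with constant storage per vertex and edge. Faster and more elaborate algorithms have followed; see [Orl 2013] and [KP 2026]. Our subject is the proof of Goldberg's bounds, and we do not improve them.

The standard proof is that of Goldberg and Tarjan [GT 1988]; see also [CLRS 2009]. Its main steps are these.

1. Pushing and relabeling preserve a validity condition on the labels.
2. The residual graph has no path from source to sink, so the augmenting path theorem gives optimality.
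3. Every vertex with excess has a residual path to the source, which bounds the labels.
4. Labels must grow between two saturations of an edge, which bounds the saturating pushes.
5. An edge passed by the current-edge pointer stays unusable until the next relabeling.
6. The largest label of an active vertex is a potential whose rises pay for its falls, which bounds the passes.

The shortest other treatment we know is Frank's [Fra 2011, FM 2012]. It raises labels by one and stops at an empty level, thereby avoiding the path arguments. It is sequential, however, and it retains the label invariants and separate counts for two kinds of pushes.

In the present proof, one observation about a neighbor list (Claim 1) replaces steps 1 and 5. One cut (Lemma 1) shows that a stage started with supply $x$ delivers the smaller of $x$ and the minimum cut capacity. This replaces step 2. It also removes step 3, since a second run with the right supply leaves nothing to return. Step 4 is not needed. Step 6 becomes a short induction on an increasing quantity (Theorem 1).

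Most of the ingredients have a history. Pulses and labels capped at $n$ come from [Gol 1985], and the neighbor list is the current-edge structure of [GT 1988]. Unit label increases are standard; see [OG 2019, Section 3]. The cut at an empty level underlies both the gap heuristic [DM 1989] and Frank's stopping rule. We recall the second run with a prescribed supply as folklore, close to Frank's treatment of maximum flow through feasibility, and claim no priority for it. The quantity in Theorem 1 recasts Goldberg's flow atoms and the potential of step 6. Our contribution is this recasting, together with an arrangement of the ingredients that makes the other lemmas unnecessary.

Sections 3 through 5.4 prove all the bounds for the trimmed algorithm. Section 5.5, on which nothing else depends, proves them for the original one. The only outside result used is a synchronizer, needed for the asynchronous bound as it is in [Gol 1985].

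## 2. Definitions and Notation

Let $G=(V,E)$ be a directed graph without loops or parallel edges, with $n$ vertices, $m\le n^2$ edges, a source $s$, and a sink $t\ne s$. Edges have finite nonnegative real capacities $c(v,w)$, and $c(v,w)=0$ for all other pairs. The list $N(v)$ holds the *neighbors* of $v$, those joined to it by an edge in either direction. These lists have total length at most $2m$. A number occupies one word, and additions, subtractions, and comparisons take unit time.

Throughout, $g$ is a function on $V\times V$ satisfying

$$g(v,w)=-g(w,v),\qquad g(v,w)\le c(v,w).$$

The pair $(v,w)$ is *saturated* if $g(v,w)=c(v,w)$. Pairs of non-neighbors are always saturated. We extend $g$ and $c$ to sets by summation and write $\overline S=V-S$. Thus $g(V,v)$ is the net flow into $v$. Terms inside $\overline S$ cancel in pairs, so every $S\subseteq V$ satisfies

$$\sum_{v\in\overline S}g(V,v)=g(S,\overline S)\le c(S,\overline S).\tag{1}$$

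The function $g$ is a *flow* if $g(V,v)=0$ for all $v\ne s,t$, and its *value* is then $g(V,t)$. A *cut* is a set $S$ with $s\in S$ and $t\notin S$. Let $\lambda$ be the least capacity $c(S,\overline S)$ of a cut. By (1), no flow has value greater than $\lambda$.

## 3. Algorithm Description

A *stage* places a *supply* $x\ge0$ at the source and moves as much of it as possible to the sink. The *excess* of a vertex is

$$e_s=x+g(V,s),\qquad e_v=g(V,v)\quad(v\ne s).$$

Each vertex has an integer *label* $l_v$ and a list $W_v$ of the neighbors it has not yet finished with at this label. We call $w$ *lower* than $v$ if $l_w<l_v$. A vertex $v$ is *active* if $v\ne t$, $e_v>0$, and $l_v<n$. The source obeys the same rules as any other vertex.

To *send* $\delta$ from $v$ to $w$ is to add $\delta$ to $g(v,w)$ and subtract it from $g(w,v)$ and from $e_v$. The receiver is credited at the end of the pulse.

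```
procedure MAX_FLOW;
begin
    y ← STAGE(1 + c({s}, V − {s}));
    STAGE(y);
    output g;
end;

function STAGE(x);
begin
    g ← 0;  e_s ← x;  e_v ← 0 for v ≠ s;
    ∀v do l_v ← 0, W_v ← N(v);
    while the set A of active vertices is nonempty do begin   (* a pulse *)
        (* phase 1 *)  ∀v ∈ A do PUMP(v);
        (* phase 2 *)  ∀v ∈ A with e_v > 0 do l_v ← l_v + 1, W_v ← N(v);
        (* phase 3 *)  ∀v add to e_v the amounts sent to v in phase 1;
    end;
    return e_t;
end;

procedure PUMP(v);
    while e_v > 0 and W_v ≠ ∅ do begin
        w ← first vertex of W_v;
        if l_w < l_v then send min(e_v, c(v,w) − g(v,w)) from v to w;
        if e_v > 0 then delete w from W_v;
    end;
```

*Figure 1: The trimmed algorithm*

The calls in phase 1 do not interfere, because only the higher end of an edge can use it. Within a stage, labels never decrease and never exceed $n$, and $l_t=0$. A vertex raises its label only after emptying its list. Between pulses, the excesses are nonnegative and add up to $x$.

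## 4. Correctness of the Algorithm

Termination is proved in Theorem 1, independently of this section. Here we examine the state in which a stage ends.

**Claim 1:** If $l_v\ge l_w+2$, then $(v,w)$ is saturated.

**Proof:** We may assume that $w\in N(v)$. Put $k=l_v-1$, so that the label of $w$ has always been less than $k$. While its label was $k$, the vertex $v$ deleted $w$ from its list. It had just sent $w$ all it could and still had excess, so $(v,w)$ was saturated. Since then $w$ has stayed lower than $v$, and so has sent nothing back. •

**Lemma 1:** STAGE$(x)$ returns $\min(x,\lambda)$.

**Proof:** We have $e_t\le x$ because the excesses add up to $x$. Applying (1) to a minimum cut gives $e_t\le\lambda$.

For the other direction, the $n-1$ vertices other than $t$ cannot occupy all the labels $1,\dots,n$. Choose a label $k$ in this range that is unused at the end, and put $S=\{v\mid l_v>k\}$. The vertices of $\overline S$ have labels below $k$. Two things follow. By Claim 1, every pair from $S$ to $\overline S$ is saturated. And since no vertex is active, $t$ is the only vertex of $\overline S$ that can have excess. By (1),

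$$e_t=\sum_{v\in\overline S}e_v=\begin{cases}c(S,\overline S)\ge\lambda&\text{if }s\in S,\\[2pt] x+c(S,\overline S)\ge x&\text{if }s\notin S.\end{cases}$$

In both cases $e_t\ge\min(x,\lambda)$. •

**Lemma 2:** MAX_FLOW outputs a maximum flow.

**Proof:** The first supply exceeds $\lambda$, so $y=\lambda$. The second stage therefore delivers its whole supply to $t$, and every other excess is zero. Hence $g$ is a flow of value $\lambda$. •

**Remark:** In the first stage $e_t=\lambda<x$, so the set $S$ of Lemma 1 is a minimum cut. The max-flow min-cut theorem is thus a consequence of the proof.

## 5. Analysis and Implementation Details

### 5.1. Bound on the Number of Pulses

Let $L$ be the sum of all labels, and define the *depth* of $v$ by

$$D_v=2L-l_v.$$

Every label has a positive coefficient in $D_v$, so raising any label increases every depth. Also, of two vertices, the lower one is deeper. Excess therefore gets deeper whether it moves or stays.

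**Theorem 1:** A stage takes at most $2n^2$ pulses.

**Proof:** We show that a vertex $v$ that is active after $p$ pulses has $D_v\ge p$. This is clear for $p=0$. If $v$ received flow from some $u$ in pulse $p$, then $D_v>D_u\ge p-1$ held when that pulse began. Otherwise $v$ was already active and kept some of its excess. Then its label rose, and its depth grew from at least $p-1$.

No depth exceeds $2n(n-1)$, so there are at most $2n(n-1)+1$ pulses. •

### 5.2. Sequential Implementation

The list $W_v$ is always a suffix of $N(v)$, so one pointer represents it.

**Theorem 2:** The algorithm runs in $O(n^3)$ time and $O(n+m)$ space.

**Proof:** An iteration of the loop in PUMP either deletes a list entry or ends the call. In a stage, each entry is deleted at most once for each of the labels $0,\dots,n-1$, and there are at most $n$ calls per pulse. Hence there are at most $2nm+2n^3$ iterations, each taking constant time. With one accumulator per vertex for incoming flow, the remaining work is $O(n)$ per pulse. Each vertex and each edge needs $O(1)$ words. •

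### 5.3. Distributed Implementation

Assume that the underlying undirected graph is connected. Each vertex is a processor with a distinct identifier. It knows $n$, the capacities of its edges, and whether it is $s$ or $t$. Neighbors exchange messages of $O(1)$ words, and local computation is free.

For asynchronous networks we use Awerbuch's synchronizer $\gamma$ with parameter 2 [Awer 1985]. It simulates a synchronous algorithm that uses $T$ rounds and $M$ messages in $O((T+n)\log n)$ time with $O(M+nT+n^2)$ messages, initialization included. A processor needs $O(1)$ additional words per incident link.

**Theorem 3:** In this model the algorithm takes $O(n^2)$ time if the network is synchronous and $O(n^2\log n)$ time if it is asynchronous. In both cases it uses $O(n^3)$ messages, and memory at each vertex proportional to its degree.

**Proof:** A vertex stores its own variables, the flow on its edges, and the labels of its neighbors. It sends a message when it sends flow, and it informs its neighbors when its label changes. A pulse thus takes $O(1)$ rounds. A stage uses $O(n^3)$ flow messages, by the count in Theorem 2, and at most $2nm$ label messages.

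Run each stage for exactly $2n^2$ pulses. This suffices by Theorem 1, and a pulse with no active vertex does nothing. Between the stages, $t$ broadcasts $y$ in $n$ rounds with $O(m)$ messages. The asynchronous bounds follow from the synchronizer. •

### 5.4. Parallel Implementation

**Theorem 4:** On a PRAM with exclusive reads and writes, the algorithm runs in $O(n^2\log n)$ time, using $O(n+m)$ processors with $O(1)$ words each.

**Proof:** Build a balanced binary tree of processors over each list $N(v)$, and link the two leaves that represent the same pair of neighbors. This takes $O(n+m)$ time even sequentially.

Consider a call of PUMP$(v)$ with initial excess $e$ and list $W_v=(w_1,w_2,\dots)$. Put $r_i=c(v,w_i)-g(v,w_i)$ if $w_i$ is lower than $v$, and $r_i=0$ otherwise. Let $R_i=r_1+\dots+r_i$, with $R_0=0$. The call sends

$$\min\bigl(r_i,\ \max(0,\,e-R_{i-1})\bigr)$$

to $w_i$, and it deletes $w_i$ exactly when $R_i<e$. The tree computes these prefix sums, adds up the incoming flow, and distributes $e_v$ and $l_v$, all in $O(\log n)$ time. Theorem 1 bounds the number of pulses. •

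### 5.5. The Original Algorithm

We now state the algorithm of [Gol 1985], writing $n$ for its infinite label. Each stage has a *target* $z$, which is never active and keeps label 0. The first stage has $z=t$, and starts with $g=0$ and an infinite supply at $s$. The second has $z=s$, and starts from the $g$ left by the first.

A label starts as the distance to $z$ along unsaturated pairs, truncated at $n$. In a pulse, each active vertex sends its excess to lower neighbors until the excess is gone or all pairs to those neighbors are saturated. Then all vertices $v\ne z$ simultaneously take the labels

$$l'_v=\min\bigl(\{n\}\cup\{l_w+1\mid (v,w)\text{ is unsaturated}\}\bigr).\tag{2}$$

The stage ends after a pulse that changes no label and no excess. We make explicit two points of interpretation: (2) uses $g$ as it stands after the sending, and $t$ is never active in the second stage.

**Claim 2:** In the original algorithm, Claim 1 holds between pulses, labels never decrease within a stage, and an active vertex that keeps some of its excess raises its label.

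**Proof:** Claim 1 says that $l_v\le l_w+1$ whenever $(v,w)$ is unsaturated. Truncated distances have this property. Sending preserves it, since a newly unsaturated pair leads upward. Hence (2) gives $l'\ge l$, and then $l'_v\le l_w+1\le l'_w+1$ for every unsaturated $(v,w)$. A vertex that keeps excess has saturated all pairs to lower vertices, so (2) raises its label. •

**Theorem 5:** The original algorithm computes a maximum flow, and the bounds of Theorems 1–4 hold for it in the same models.

**Proof:** *Pulses.* By Claim 2, the induction in Theorem 1 applies unchanged. So if the first $P$ pulses begin with an active vertex, then $2L\ge P-1$ after them. Once no vertex is active, each further pulse except the last increases $L$. Since $L\le n(n-1)$, the total is at most $2n(n-1)+2\le2n^2$. The stage cannot end while a vertex is active, because a highest active vertex receives nothing and either rises or loses its excess.

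*Correctness.* At the end of a stage, take an unused label and the set $S$ above it, as in Lemma 1. In the first stage $s$ has label $n$, so $S$ is a cut and $e_t=c(S,\overline S)\ge\lambda$.

In the second stage $s\notin S$, and $S$ contains every vertex other than $s,t$ that has excess. The excesses in $S$ are nonnegative, and by (1) their sum is $g(\overline S,S)=-c(S,\overline S)\le0$. So they all vanish, and $g$ is a flow. Its value is still at least $\lambda$, because $t$ has sent nothing.

*Cost.* Use the lists $W_v$ and the procedure PUMP as before. After the sending, each $v\ne z$ with $l_v<n$ goes on deleting entries until it meets a lower $w$ with $(v,w)$ unsaturated. A deleted entry cannot regain this property while $l_v$ is unchanged, since labels only rise and flow comes back only from higher vertices. Thus $l_v$ changes exactly when the list runs out, and only then must $v$ evaluate (2) and refill the list. Each vertex does so at most $n$ times, and the counts in Theorems 2 and 3 remain $O(nm+n^3)$.

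On the PRAM, the trees evaluate (2) in $O(\log n)$ time. The initial breadth-first search takes $O(n+m)$ sequential time, $O(n)$ rounds with $O(m)$ messages, or $O(n\log n)$ parallel time. •

## 6. Conclusions

Goldberg's bounds rest on three facts. A pair that drops by two or more labels is saturated. Some label is unused, and the vertices above it certify that the stage delivered all it could. Active excess gets deeper in every pulse. Running the stage a second time, with the amount it delivered as the supply, produces a maximum flow with no further analysis.
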